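\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\HS}{_{\mathrm{HS}}}
\newcommand{\T}{^{\top}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}

\title{Gaussian Priors are Near-Optimal for Zero-Shot RL\\ on All Log-Concave Task Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

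\begin{document}
\maketitle

\begin{abstract}
A zero-shot reinforcement learning (RL) agent summarizes a reward function by $d$ linear features, then runs a pretrained policy. Its average return can be optimized directly when the tasks follow a Gaussian prior \cite{Oll25a}. But test tasks follow some other, unknown law, for which both the best features and the best policies may be different.

We prove that for log-concave task distributions, knowing the covariance is enough, up to logarithms. Take the optimal successor features for the Gaussian prior with that covariance, and add Gaussian noise to the task vector at deployment. In every finite Markov decision process, and for all centered log-concave distributions with this covariance at once, the return is within a factor $O(\log^{5/2}d)$ of that of the best agent with $d$ linear features built with full knowledge of the distribution. The factor does not depend on the number of states or actions, or on the discount.

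A factor of order $\log d$ is unavoidable for any agent. The noise is needed too: without it, nearly optimal Gaussian features can do worse than ignoring the task.

The main step is a new inequality for log-concave random vectors. In any norm and any ambient dimension, the conditional mean given $d$ linear measurements is on average at most $O(\log^2 d)$ times as large as it can be for a Gaussian vector.
\end{abstract}

\section{Introduction}

In zero-shot RL, an agent is pretrained without rewards and must then act on a new reward function $r$ with no further learning. Successor features (SFs, \cite{Bor19}) and forward-backward representations \cite{TO21} do this by computing a vector $z\in\R^d$ that is linear in $r$, and running a policy $\pi_z$. The score is the return averaged over a distribution $\beta$ of test tasks.

Ollivier \cite{Oll25a} proposed to train for this score, with a prior standing in for the unknown $\beta$. For a Gaussian prior, he showed that the best policies are those of SFs and that the features can be trained by gradient descent. For white noise this nearly recovers VISR \cite{Han20}.

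This leaves open the question on which the approach rests: \emph{how much is lost by training for the wrong prior?} The Gaussian analysis uses the fact that the posterior mean $\E[r\mid z]$ is linear in $z$ and lies in the span of the features. For other distributions it is nonlinear and leaves this span. The $d$ numbers in $z$ may then carry information about many more than $d$ reward directions, and an agent that knows $\beta$ can design its features to exploit this.

One regime is understood. Under strong regularization towards a reference policy, the gain in return is quadratic in the reward to first order, and three very different task families have the same optimal features \cite{Oll25b}. The unregularized return has no such structure. Other works choose the training tasks empirically \cite{Fra24,BPS26}. We know of no earlier guarantee for the unregularized loss that holds across a nonparametric class of task distributions.

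We give one for the class of log-concave distributions:
\begin{itemize}
\item No centered log-concave distribution lets $d$ linear features earn more than $O(\log^2d)$ times the optimum for the Gaussian with the same covariance, whatever the policies (Theorem~\ref{thm:upper}).

\item The Gaussian agent, with noise added to $z$, keeps a fraction $\Omega(1/\sqrt{\log d})$ of its Gaussian return on every such distribution (Theorem~\ref{thm:lower}).

\item So a single agent is within $O(\log^{5/2}d)$ of optimal for all these distributions and their mixtures (Theorem~\ref{thm:main}). This is our main result. It tolerates imperfect training and an inexact covariance.

\item Every agent loses a factor $\Omega(\log d)$ in some environment, the noise cannot be dropped, and the comparison with Gaussians fails for sparse rewards (Section~\ref{sec:limits}). We do not determine the exact exponent between $1$ and $5/2$.
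\end{itemize}

All constants are universal. The proofs use stochastic localization \cite{Eld13} and the recently proved Kannan--Lov\'asz--Simonovits (KLS) inequality \cite{BKL26}. Section~\ref{sec:ineq} describes what is borrowed and what is new.

\section{Setup, Notation, and Log-Concave Reward Priors}

\subsection{General Notation}

\paragraph{Markov decision process.}
We fix a reward-free Markov decision process (MDP) with a set $S$ of $n$ states, finitely many actions, a discount $0<\gamma<1$, an initial distribution $\rho_0$, and a data distribution $\rho>0$ on $S$. Rewards are vectors $r\in\R^S$. A policy $\pi$ has occupation measure $d_\pi(s)=(1-\gamma)\sum_{t\geq0}\gamma^t\Pr(s_t=s\mid s_0\sim\rho_0,\pi)$, and its return is $\ip{d_\pi}{r}/(1-\gamma)$.

\paragraph{Conventions.}
We write $|\cdot|$ and $\ip\cdot\cdot$ for the standard Euclidean norm and product, $\norm\cdot$ for the operator norm, and $\norm\cdot\HS$ for the Hilbert--Schmidt norm. An \emph{isometry} is a matrix $U$ with $U\T U=\Id$. The letter $g$ denotes an independent standard Gaussian vector of the appropriate dimension. The notation $a\lesssim b$ means $a\leq Cb$ with $C$ universal. We set $L_k=1+\ln k$ and $L=L_d$, where $1\leq d\leq n$ is the number of features.

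\subsection{The Zero-Shot RL Objective}

An \emph{agent} consists of a linear map $\Phi\colon\R^S\to\R^d$ and a measurable family of policies $(\pi_z)_{z\in\R^d}$. Its \emph{gain} on a task distribution $\beta$ is
\begin{equation}
G_\beta(\Phi,\pi)=\frac1{1-\gamma}\,\E_{r\sim\beta}\,\ip{d_{\pi_{\Phi(r)}}}{r}.
\end{equation}
This is minus the zero-shot RL loss of \cite{Oll25a}. The best gain available with full knowledge of $\beta$ is
\begin{equation}
G^\star_\beta(d)=\sup_{\Phi,\pi}G_\beta(\Phi,\pi).
\end{equation}
An agent may also draw its policy at random given $z$. This does not change the supremum.

All task distributions are assumed centered. An agent that ignores the task then has gain $0$, so ratios of gains compare the benefits of adapting to the task.

\subsection{Gaussian and Log-Concave Priors}

\paragraph{Gaussian priors.}
For a positive definite matrix $K$, consider the prior $\mathcal N(0,K^{-1})$. White noise is the case $K=\diag(\rho)$. Given linearly independent features, written as an $n\times d$ matrix $\phi$, set
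\begin{equation}
\label{eq:SF}
C_\phi=\phi\T K\phi,\qquad z=C_\phi^{-1}\phi\T Kr,\qquad
\pi_z\text{ optimal for the reward }\phi z.
\end{equation}
These policies are the best ones for this representation and this prior \cite[Section~3]{Oll25a}. We write $G_K(\phi)$ for the resulting gain. Every linear representation of rank $d$ has this form up to a change of coordinates, so the optimal Gaussian gain is $G_K^\star(d)=\max_\phi G_K(\phi)$.

\paragraph{Log-concave priors.}
A distribution is \emph{log-concave} if it has a density $e^{-V}$ on its affine hull, with $V$ convex and possibly infinite. Examples include independent uniform, exponential or Laplace rewards. They also include the uniform distribution on any bounded convex set of rewards, such as bounded Lipschitz or bounded monotone rewards, and total variation priors
\[
\beta(r)\propto\exp\big(-\E\,|r(s_t)-r(s_{t+1})|-\E\,|r(s_t)|\big),
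\]
where the expectations are over the dataset. We assume no independence, symmetry or smoothness.

\section{Near-Optimality of Gaussian Training}

\subsection{The Best Gain for a Log-Concave Prior}

We first bound what can be achieved by tailoring both the features and the policies to $\beta$.

\begin{thm}[No log-concave prior is much easier than the Gaussian]
\label{thm:upper}
If $\beta$ is centered and log-concave with $\Cov\beta\preceq K^{-1}$, then
\begin{equation}
G^\star_\beta(d)\lesssim L^2\,G^\star_K(d).
\end{equation}
\end{thm}

\subsection{Noisy Successor Features are Near-Optimal}

We change only the deployment step of SFs.

\begin{defi}[Noisy successor features]
Let $\sigma>0$. Given $r$, compute $z$ by \eqref{eq:SF}, draw $\xi\sim\mathcal N(0,C_\phi^{-1})$ once, and run $\pi_{z+\sigma\xi}$. We write $G^\sigma_\beta(\phi)$ for the gain of this agent on $\beta$.
\end{defi}

The noise $\xi$ has the law that $z$ has during Gaussian training. Optimal policies do not depend on the scale of the reward, so no new policies are needed.

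\begin{thm}[The Gaussian agent transfers]
\label{thm:lower}
There is a universal constant $C_0$ with the following property. Let $\alpha,\lambda\in(0,1]$ be such that $\eta=\alpha+\lambda-1>0$. Let $\phi$ consist of $d$ features and let $\beta$ be centered and log-concave, with
\begin{equation}
\label{eq:hyp}
G_K(\phi)\geq\alpha\,G_K^\star(d),\qquad \lambda K^{-1}\preceq\Cov\beta\preceq K^{-1}.
\end{equation}
Then for every $\sigma\geq C_0\sqrt L/\eta$,
\begin{equation}
G^\sigma_\beta(\phi)\geq\frac{\eta}{2\sigma}\,G^\star_K(d).
\end{equation}
\end{thm}

Here $\alpha$ measures the quality of training and $\lambda$ the accuracy of the covariance. If either equals $1$, the other may be any positive number.

\begin{thm}[One agent for all log-concave priors]
\label{thm:main}
Let $\phi$, $\alpha$, $\lambda$, $\eta$ be as in Theorem~\ref{thm:lower}, and let $\sigma=C_0\sqrt L/\eta$. Let $\beta$ be any centered log-concave distribution satisfying \eqref{eq:hyp}, or any mixture of such distributions. Then
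\begin{equation}
G^\sigma_\beta(\phi)\gtrsim\frac{\eta^2}{L^{5/2}}\,G^\star_\beta(d).
\end{equation}
\end{thm}

The agent on the left does not depend on $\beta$. The agent on the right may use different features for each $\beta$, together with exact Bayesian inference. For example, ordinary SFs trained for white noise and deployed with noise are near-optimal whenever the rewards are centered, log-concave and uncorrelated, with variances $1/\rho(s)$.

\subsection{The Logarithm, the Noise, and Sparse Rewards}
\label{sec:limits}

In the next three statements, $\rho$ is uniform, $K=\diag(\rho)$, and all priors are centered with covariance exactly $K^{-1}$.

\begin{prop}[A logarithm is unavoidable]
\label{prop:log}
For every $d\geq2$, there are an MDP and finitely many log-concave priors such that every agent with $d$ features has gain $\lesssim G^\star_\beta(d)/L$ on one of these priors $\beta$.
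\end{prop}

\begin{prop}[The noise is needed]
\label{prop:noise}
There is a sequence of MDPs, log-concave priors $\beta$ and features $\phi$, indexed by $d\to\infty$, such that $G_K(\phi)/G_K^\star(d)\to1$, while the gain on $\beta$ of the noiseless agent \eqref{eq:SF}, divided by $G_K^\star(d)$, tends to $-\infty$.
\end{prop}

\begin{prop}[Sparse rewards are different]
\label{prop:sparse}
Let $\beta$ be the law of $\pm\1_{s^\star}/\rho(s^\star)$, with $s^\star\sim\rho$ and an independent uniform sign. For every $n\geq3$, there is an MDP with $n$ states in which $G^\star_\beta(1)\gtrsim\sqrt n\,G^\star_K(1)>0$.
\end{prop}

\subsection{The Underlying Inequality}
\label{sec:ineq}

For a seminorm $N$ on $\R^n$, define
\begin{equation}
W_k=W_k(N)=\sup\{\E N(Tg)\;:\;T\in\R^{n\times k},\ \norm T\leq1\}.
\end{equation}
For a standard Gaussian $X$, this is the largest value of $\E N(\E[X\mid MX])$ over linear maps $M$ of rank at most $k$. Theorem~\ref{thm:upper} comes from the following statement.

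\begin{thm}[Conditional means of log-concave vectors]
\label{thm:ineq}
Let $X$ be a centered log-concave vector in $\R^n$ with $\Cov X\preceq\Id$. For every seminorm $N$ and every linear map $M$ of rank at most $d$,
\begin{equation}
\E\,N\big(\E[X\mid MX]\big)\lesssim L^2\,W_d(N).
\end{equation}
\end{thm}

\paragraph{Relationship with Gaussian comparison inequalities.}
When the whole vector is observed ($d=n$), this is a comparison of $\E N(X)$ with $\E N(g)$. That case is due to Eldan and Lehec \cite{EL14}. Given the KLS inequality, their factor is $O(\sqrt{\log n})$, which is better than ours. A reverse comparison is due to Bizeul and Klartag \cite{BK25}, and Theorem~\ref{thm:lower} is an analogue of it for partial observation.

These results do not control the unobserved part of $X$. Applying the Eldan--Lehec bound in $\R^n$ gives $W_n$ in place of $W_d$, and the ratio of the two can be $n/d$. Applying it to $MX$ misses the component of the posterior mean outside the observed subspace. That component causes the failure in Proposition~\ref{prop:noise}.

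\paragraph{Idea of the proof.}
We reveal $MX$ through $O(L^2)$ very noisy measurements. This is Eldan's stochastic localization \cite{Eld13}, read as Bayesian filtering \cite{EM22}. In each round, the new posterior mean is a function of the measurement whose Jacobian has low rank. A variant of the Maurey--Pisier inequality \cite{Pis86} then bounds its displacement by a multiple of $W_d$, provided the posterior covariance is not too large.

The difficulty is that the posterior variance can grow in unobserved directions, and could double at every round. The usual remedy is to measure all $n$ directions, but that would cost $W_n$. We instead make one extra measurement along a direction at the moment its variance exceeds $2$. This caps its variance for good. The extra measurements may inflate further directions, and a potential function shows that the cascade involves only $O(dL)$ directions in total, on average. Potentials that count large eigenvalues of the covariance appear in \cite{Gua24}, for full localization.

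The proofs are in Appendix~\ref{sec:proofs}.

\section{Discussion}

\subsection{What Can be Gained by Changing the Prior?}

\paragraph{Dense and sparse priors.}
Mixing priors is suggested in \cite{Oll25a} as a way to cover the unknown test distribution. Theorem~\ref{thm:main} shows that, up to logarithms, one Gaussian already covers all centered log-concave priors with comparable covariance. A larger improvement requires a different covariance or a prior outside this class. Sparse priors are of the latter kind (Proposition~\ref{prop:sparse}).

\paragraph{Narrow features.}
It is also observed in \cite{Oll25a} that Gaussian priors can favor features supported on very few states. By Theorem~\ref{thm:main}, whenever such features are optimal for a Gaussian prior, they remain within a polylogarithmic factor of optimal for every centered log-concave prior with the same covariance. So bounding the rewards, or giving them exponential tails, cannot penalize narrow features by more than this factor, however large the state space.

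\paragraph{Randomizing the task vector.}
When the prior is correct, randomization brings no benefit. When only its covariance is correct, the situation changes. The policies may react strongly to values of $z$ that are rare under the Gaussian and common under $\beta$, and at those values the projected reward can be misleading. Noise makes the posterior mean nearly linear in the vector passed to the policy, which is the assumption under which the policies were trained.

\subsection{Future Directions}

\paragraph{The exact exponent.}
The worst-case price of knowing only the covariance lies between $L$ and $L^{5/2}$. The examples in Appendix~\ref{sec:examples} show that the factor $\sqrt L$ in Theorem~\ref{thm:lower} is optimal, and that the factor $L^2$ in Theorem~\ref{thm:upper} cannot be reduced below $\sqrt L$. Reaching $\sqrt L$ would close the gap.

\paragraph{Limitations.}
Our guarantee is a ratio of gains. It does not say that the regret is small, and the noise level is a worst-case choice. We also assume that the Gaussian objective has been optimized to within a factor $\alpha$, and do not prove that gradient descent achieves a given $\alpha$.

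\section{Conclusions}

Training for a Gaussian prior is justified well beyond Gaussian tasks. In every finite MDP, optimal Gaussian successor features with a noisy task vector are within a polylogarithmic factor in $d$ of the best linear representation, for all centered log-concave task distributions with the same covariance. Some logarithmic loss is necessary, and the guarantee fails without the noise.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Reformulation and Known Facts}

\paragraph{Whitening.}
Set $X=K^{1/2}r$ and $\mathcal D=\{K^{-1/2}d_\pi/(1-\gamma)\}$, where $\pi$ ranges over all policies. The returns are the numbers $\ip Xx$ with $x\in\mathcal D$. Let
\[
h(y)=\max_{x\in\mathcal D}\ip yx,\qquad N(y)=h(y)+h(-y).
\]
Then $N$ is a seminorm. If $e$ is a centered random vector and $x$ is any random element of $\mathcal D$, subtracting a fixed point of $\mathcal D$ from $x$ gives
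\begin{equation}
\label{eq:center}
|\E\ip ex|\leq\E N(e).
\end{equation}

Features $\phi$ define the isometry $U=K^{1/2}\phi C_\phi^{-1/2}$. We have $z=C_\phi^{-1/2}U\T X$, and the whitened version of the reward $\phi z$ is $UU\T X$. Thus $G_K(\phi)=\E h(Ug)=\frac12\E N(Ug)$. Any $T\in\R^{n\times d}$ with $\norm T\leq1$ satisfies $TT\T\preceq UU\T$ for some $n\times d$ isometry $U$, and then $\E N(Tg)\leq\E N(Ug)$ by Jensen's inequality. Hence
\begin{equation}
\label{eq:GW}
G_K^\star(d)=W_d/2.
\end{equation}

\paragraph{Seminorms.}
For any seminorm $N$, the sequence $W_k$ is nondecreasing, and its definition gives
\begin{equation}
\label{eq:W}
W_k\leq\lceil k/d\rceil W_d,\qquad N(y)\leq2W_1|y|,\qquad W_k(N\circ A)\leq\norm A\,W_k(N).
\end{equation}
A vector $x$ is \emph{norming} for $y$ if $\ip\cdot x\leq N$ and $\ip yx=N(y)$. Such vectors exist, can be chosen measurably, and satisfy $|x|\leq2W_1$.

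\paragraph{Log-concave vectors.}
\emph{Isotropic} means centered with identity covariance. We use the following known results.
\begin{enumerate}
\item[(F1)] Marginals and convolutions of log-concave functions are log-concave. If the density of $X$ is $e^{-t|Px|^2/2}$ times a log-concave function, with $P$ an orthogonal projector and $t>0$, then $\Cov(PX)\preceq\Id/t$. This is the Brascamp--Lieb inequality for the marginal \cite{BL76}.

\item[(F2)] A real isotropic log-concave variable $\xi$ satisfies $\E e^{s_0|\xi|}\leq2$ for a universal $s_0>0$. Also $\Pr(\xi\geq1/10)\geq1/4$, because $\Pr(\xi\geq0)\geq1/e$ and the density is at most $1$ \cite[Section~5]{LV07}.

\item[(F3)] (KLS inequality \cite[Theorem~1.1]{BKL26}.) For log-concave $X$ and locally Lipschitz $f$, we have $\Var f(X)\lesssim\norm{\Cov X}\,\E|\nabla f(X)|^2$.

\item[(F4)] For isotropic log-concave $X$, we have $\norm{\E[\ip uXXX\T]}\HS^2\leq8|u|^2$; see \cite{Let26} and \cite[Eq.~(11)]{BKL26}. By a linear change of variables, the bound is $64|u|^2$ if $X$ is centered with $\Cov X\preceq2\Id$.
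\end{enumerate}

\subsection{Rough Bounds on Conditional Moments}

In this subsection, $X$ is isotropic and log-concave in $\R^n$, $U$ is an $n\times d$ isometry, and $Z=U\T X$. Let $f$ be a log-concave density of $X$. For a unit vector $v$ and $|s|\leq s_0$, let
\[
p_s(z)=\int_{U\T x=z}e^{s\ip vx}f(x)\dd x.
\]
This is log-concave in $z$ by (F1), and $p=p_0$ is the density of $Z$. Where $p(z)>0$, set
\[
\mu(z)=\E[X\mid Z=z],\quad
\Lambda_z(s)=\ln\frac{p_s(z)}{p(z)},\quad
D(z)=\ln\frac{\sup p}{p(z)},\quad R(z)=D(z)+d.
\]
The next two lemmas lose powers of $d$, but do not involve $n$.

\begin{lem}
\label{lem:rough}
We have $\E e^{D(Z)/2}\leq2^d$. Wherever $p(z)>0$, we have $\norm{\E[XX\T\mid Z=z]}\lesssim R(z)^2$ and
\begin{equation}
\label{eq:taylor}
|\Lambda_z(s)-s\ip v{\mu(z)}|\lesssim s^2R(z)^2\qquad\text{for }|s|\leq\frac{s_0}{8R(z)}.
\end{equation}
In particular, $\E\norm{\E[XX\T\mid Z]}^4\lesssim d^8$.
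\end{lem}

\begin{proof}
Integrating $\sqrt{p_s(z)p_s(y)}\leq p_s((z+y)/2)$ over $y$ gives
\begin{equation}
\label{eq:mid}
\sqrt{p_s(z)}\int\sqrt{p_s}\leq2^d\int p_s.
\end{equation}
For $s=0$, taking the supremum over $z$ proves the first claim.

Let $\xi=\ip vX$. By (F2), $\int p_s\leq2$. By Jensen's inequality,
\[
\sqrt{\sup p}\int\sqrt{p_s}\geq\int\sqrt{p_s\,p}=\E\sqrt{\E[e^{s\xi}\mid Z]}\geq\E e^{s\E[\xi\mid Z]/2}\geq1.
\]
So \eqref{eq:mid} yields $p_s(z)\leq4^{d+1}\sup p$. Taking $s=\pm s_0$ gives
\[
\E[e^{s_0|\xi|}\mid Z=z]\leq2\cdot4^{d+1}e^{D(z)}\leq e^{4R(z)}.
\]
By Jensen again, $\E[e^{s_0|\xi|/(4R(z))}\mid Z=z]\leq e$. This holds for every unit $v$, which bounds the conditional second moments. It also gives \eqref{eq:taylor}, since
\[
0\leq\Lambda_z(s)-s\ip v{\mu(z)}\leq\E[e^{s\xi}-1-s\xi\mid Z=z]\leq s^2\,\E[\xi^2e^{|s\xi|}\mid Z=z].
\]
Finally, $\Pr(D(Z)\geq2d+u)\leq e^{-u/2}$, so $\E R(Z)^8\lesssim d^8$.
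\end{proof}

\begin{lem}[Polynomially small noise is harmless]
\label{lem:noise}
Assume that $d$ exceeds a universal constant, and let $Y=Z+\eps g$ with $0<\eps\leq d^{-8}$. There is a bounded measurable function $\hat\mu$ such that $\E|\mu(Z)-\hat\mu(Y)|\lesssim1$.
\end{lem}

\begin{proof}
The set $\Omega=\{D\leq4d\}$ is convex, and $\Pr(Z\notin\Omega)\leq e^{-d}$ by Lemma~\ref{lem:rough}. It contains the open ball of radius $1/10$ around $0$. Otherwise a separating hyperplane and (F2) would give $\Pr(Z\notin\Omega)\geq1/4$.

Let $\theta=d^{-3}$ and $\Omega'=(1-\theta)\Omega$. By convexity, $D((1-\theta)z)\leq D(z)+4d\theta$. Therefore
\[
\Pr(Z\in\Omega')\geq(1-\theta)^de^{-4d\theta}\Pr(Z\in\Omega)\geq1-O(d^{-2}).
\]
Moreover, $\Omega$ contains the open ball of radius $\theta/10$ around each point of $\Omega'$.

Fix a unit $v$ and take $s=d^{-2}$. On $\Omega$, Lemma~\ref{lem:rough} gives
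\[
|\mu(z)|\lesssim d,\qquad |\Lambda_z(s)/s-\ip v{\mu(z)}|\lesssim1.
\]
So the concave functions $-D(z)$ and $\Lambda_z(s)-D(z)=\ln(p_s(z)/\sup p)$ are both $O(d)$ in absolute value on $\Omega$. A concave function bounded by $b$ in absolute value on a ball of radius $a$ around $z$ changes by at most $2b|y-z|/a$ between $z$ and any $y$ in that ball. Hence, for $z\in\Omega'$ and $|y-z|\leq d^{-6}$, we have $y\in\Omega$ and
\[
|\Lambda_y(s)-\Lambda_z(s)|\lesssim d^4|y-z|\leq s.
\]
Since $v$ was arbitrary, $|\mu(y)-\mu(z)|\lesssim1$ for such $y$ and $z$.

Take $\hat\mu=\mu$ on $\Omega$ and $\hat\mu=0$ elsewhere. The event that $Z\notin\Omega'$ or $|\eps g|>d^{-6}$ has probability $O(d^{-2})$. Since $\E|\mu(Z)|^2\lesssim d^2$ and $|\hat\mu|\lesssim d$, this event contributes $O(1)$ by Cauchy--Schwarz.
\end{proof}

\subsection{The Effect of One Weak Measurement}

The following lemma combines the Maurey--Pisier inequality with the semigroup formula for covariances, used as in the theory of Stein kernels \cite{CFP19}. We write $\nabla F$ for the Jacobian of $F$.

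\begin{lem}
\label{lem:pisier}
Let $Z$ be centered and log-concave in $\R^m$ with $\Cov Z\preceq\Id$. Let $0<\delta\leq1/(2\sqrt{L_m})$ and $Y=g+\delta Z$. For every seminorm $N$ and every smooth $F\colon\R^m\to\R^n$ with $\E|F(Y)|^2<\infty$,
\begin{equation}
\E N\big(F(Y)-\E F(Y)\big)\lesssim W_m\,\big(\E\norm{\nabla F(Y)}^2\big)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $\ell=(\E\norm{\nabla F(Y)}^2)^{1/2}$, which we may assume finite. Multiplying $F$ by cutoff functions and passing to the limit, we may assume that $F$ has compact support. Realize $Y$ as $ag_1+\delta Z'$, where $a=\sqrt{1-\delta^2}$, $Z'=Z+g_2$, and $g_1,g_2$ are independent standard Gaussians. Let $x(y)$ be norming for $F(y)-\E F(Y)$, and put
\[
\bar F(z)=\E F(ag_1+\delta z),\qquad\bar x(z)=\E\,x(ag_1+\delta z).
\]
Then
\begin{equation}
\label{eq:split}
\E N(F(Y)-\E F(Y))\leq\E N(F(Y)-\bar F(Z'))+\E\ip{\bar F(Z')-\E\bar F(Z')}{\bar x(Z')}.
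\end{equation}

The Maurey--Pisier inequality \cite[Theorem~2.2]{Pis86} states that $\E N(H(g_1)-\E H(g_1))\leq\frac\pi2\E N(\nabla H(g_1)g)$ for smooth Lipschitz $H$. Applied conditionally on $Z'$, it bounds the first term by $\frac\pi2W_m\ell$.

For the second term, note that $Z'$ has a smooth positive log-concave density and covariance at most $2\Id$. Let $P_t$ be its Langevin semigroup. Log-concavity gives $|\nabla P_tu|^2\leq P_t|\nabla u|^2$ for scalar functions $u$ \cite[Chapter~3]{BGL14}. Taking $u=\ip v{\bar F}$ for all unit $v$ yields $\norm{\nabla P_t\bar F}^2\leq P_t\norm{\nabla\bar F}^2$. On the other hand, (F3) and the spectral theorem give a universal $c>0$ such that
\[
\E\norm{\nabla P_t\bar F(Z')}\HS^2\leq e^{-2ct}\,\E\norm{\nabla\bar F(Z')}\HS^2\leq me^{-2ct}\,\E\norm{\nabla\bar F(Z')}^2.
\]
Also $\E\norm{\nabla\bar F(Z')}^2\leq\delta^2\ell^2$. So the matrix field $\tau=\int_0^\infty\nabla P_t\bar F\dd t$ satisfies
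\[
\E\norm{\tau(Z')}\leq\delta\ell\int_0^\infty\min(1,\sqrt m\,e^{-ct})\dd t\lesssim\delta\ell L_m.
\]
Now apply the identity $\Cov(u,w)=\int_0^\infty\E\ip{\nabla P_tu}{\nabla w}\dd t$ to each coordinate, and use $\nabla\bar x(z)=\frac\delta a\E[x(ag_1+\delta z)g_1\T]$. The second term of \eqref{eq:split} equals
\[
\E\ip{\tau(Z')}{\nabla\bar x(Z')}\HS=\frac\delta a\,\E\ip{\tau(Z')g_1}{x(Y)}\leq\frac\delta a\,\E N(\tau(Z')g_1).
\]
Since $g_1$ is independent of $Z'$, this is at most $\frac\delta aW_m\E\norm{\tau(Z')}\lesssim\delta^2L_mW_m\ell\leq W_m\ell$.
\end{proof}

A \emph{$\delta$-measurement} of $MX$ is the observation of the path $\theta_t=tMX+w_t$ for $0\leq t\leq\delta^2$, where $w$ is an independent standard Brownian motion. It multiplies the density of $X$ by a factor proportional to
\begin{equation}
\label{eq:lik}
\exp\big(\delta\ip Y{Mx}-\delta^2|Mx|^2/2\big),\qquad\text{where }Y=\theta_{\delta^2}/\delta=g+\delta MX.
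\end{equation}
So the posterior is log-concave and depends only on $Y$.

\begin{lem}
\label{lem:weak}
Let $X$ be isotropic and log-concave in $\R^n$, and let $M\in\R^{m\times n}$ with $\norm M\leq1$. Let $k\geq m$ and $0<\delta\leq1/(100\sqrt{L_k})$. Let $a$ and $A$ be the posterior mean and covariance of $X$ after a $\delta$-measurement of $MX$.
\begin{enumerate}
\item[(i)] There are an event $\mathcal G$ and a symmetric matrix $\tilde A$, both determined by the observed path, such that $A=\tilde A\preceq2\Id$ on $\mathcal G$, and
\[
\Pr(\mathcal G^c)\leq k^{-8},\qquad\E\tilde A\preceq\Id,\qquad\E\norm{\tilde A-\Id}\HS^2\leq100\,\delta^2m.
\]
\item[(ii)] For every seminorm $N$,
\[
\E N(a)\lesssim\delta W_m,\qquad\E N(a-\delta M\T Y)\lesssim\delta^2\sqrt{L_k}\,W_m.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\E_t$, $a_t$ and $A_t$ be the posterior expectation, mean and covariance at time $t$. The filtering equation is $\mathrm d\,\E_tu(X)=\ip{\Cov_t(u(X),MX)}{\mathrm d\tilde w_t}$, where $\tilde w$ is the innovation Brownian motion. Applied to the first two moments, it gives the stochastic localization equation \cite{Eld13,EM22}
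\[
\mathrm dA_t=\sum_{i=1}^mH_{i,t}\dd\tilde w_{i,t}-A_tM\T MA_t\dd t,
\]
where $H_{i,t}=\E_t[(M\bar X)_i\,\bar X\bar X\T]$ and $\bar X=X-a_t$. Let $\zeta$ be the first time at which $\norm{A_t}=2$. Set $\mathcal G=\{\zeta>\delta^2\}$ and $\tilde A=A_{\zeta\wedge\delta^2}$.

Let $H_t=\sum_iH_{i,t}^2$. For $t\leq\zeta$, (F4) gives $\Tr H_t\leq64m$. It also gives $\norm{H_t}\leq64$, because
\[
u\T H_tu=\norm{\E_t[\ip u{\bar X}\bar X\bar X\T]M\T}\HS^2\leq64|u|^2.
\]
Write $\tilde A-\Id=\mathcal M_{\delta^2}-\Delta$, where $\mathcal M_t$ is the martingale part stopped at $\zeta$ and $\Delta$ is the integrated drift. Then $\Delta\succeq0$, $\norm\Delta\leq4\delta^2$ and $\norm\Delta\HS\leq4\delta^2\sqrt m$. The martingale is bounded, and $\E\norm{\mathcal M_{\delta^2}}\HS^2\leq64m\delta^2$. This proves the last two bounds in (i).

Let $q$ be an even integer in $[8L_k,10L_k]$. For symmetric $B,H$ and $0\leq j\leq q-2$, diagonalizing $B$ and using Young's inequality gives $\Tr(B^jHB^{q-2-j}H)\leq\Tr(B^{q-2}H^2)$. Also $\Tr H_t^{q/2}\leq64^{q/2}m$ for $t\leq\zeta$. So It\^o's formula and H\"older's inequality give
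\[
\frac{\mathrm d}{\mathrm dt}\E\Tr\mathcal M_t^q\leq\frac{q^2}2\,\E[\1_{t<\zeta}\Tr(\mathcal M_t^{q-2}H_t)]\leq32q^2m^{2/q}\big(\E\Tr\mathcal M_t^q\big)^{1-2/q}.
\]
Thus $(\E\Tr\mathcal M_t^q)^{2/q}\leq64q\,m^{2/q}t$. Since $m^{1/q}\leq e^{1/8}$, we get
\[
\big(\E\norm{\tilde A-\Id}^q\big)^{1/q}\leq\eps,\qquad\text{where }\eps=32\delta\sqrt{L_k}\leq1/e.
\]
On $\mathcal G^c$ we have $\norm{\tilde A-\Id}\geq1$. Hence $\Pr(\mathcal G^c)\leq\eps^q\leq\eps^4k^{-8}$, which completes (i).

(ii) We have $A\preceq\E[XX\T\mid Y]=\E[\,\E[XX\T\mid MX]\mid Y]$. Lemma~\ref{lem:rough}, applied to the row space of $M$, gives $\E\norm A^4\lesssim k^8$. Therefore
\[
\E\norm{A-\Id}^2\leq\eps^2+\Pr(\mathcal G^c)^{1/2}\big(\E\norm{A-\Id}^4\big)^{1/2}\lesssim\eps^2.
\]
By \eqref{eq:lik}, $a$ is a smooth function of $Y$ with Jacobian $\delta AM\T$. So $a-\delta M\T Y$ has Jacobian $\delta(A-\Id)M\T$. Both functions are centered and square integrable, and Lemma~\ref{lem:pisier} gives the two bounds.
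\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ineq} and~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
The vector $X$ is the image of an isotropic log-concave vector by a linear contraction. Composing $N$ with this contraction does not increase $W_d$, so we may assume that $X$ is isotropic. By \eqref{eq:W}, we may assume that $d$ exceeds any given universal constant. Appending independent Gaussian coordinates that $N$ ignores, we may assume $n\geq d$. Adding rows to $M$ can only increase the left side, by Jensen's inequality. So we take $M=U\T$ with $U$ an $n\times d$ isometry, and keep the notation $Z=U\T X$ and $\mu(Z)=\E[X\mid Z]$.

\medskip\noindent\emph{Step 1: the rounds.}
Set $k=d^4$ and $\delta=1/(100\sqrt{L_k})$. Define
\[
b_0=1,\qquad b_j=\frac{\delta^2}2\sum_{i<j}b_i=\frac{\delta^2}2\Big(1+\frac{\delta^2}2\Big)^{j-1}\quad(j\geq1).
\]
Let $J$ be the first index with $b_J\geq d^{16}$. Then $J\lesssim L/\delta^2\lesssim L^2$.

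We perform rounds $j=0,\ldots,J-1$, unless we stop earlier. Let $\mathcal F_j$ be the information gathered before round $j$, and let $a_j$, $A_j$ be the corresponding posterior mean and covariance. We also maintain the orthogonal projector $\Pi_j$ onto the directions not measured so far, starting from $\Pi_0=\Id-UU\T$. Round $j$ is as follows.
\begin{enumerate}
\item Let $U_j$ be an isometry onto the span of the eigenvectors of $\Pi_jA_j\Pi_j$ with eigenvalue greater than $2$. Let $n_j\geq0$ be the dimension of this span, and set $\Pi_{j+1}=\Pi_j-U_jU_j\T$. If $d+n_j>k$, stop.

\item Make a $\delta$-measurement of
\[
M_jX=\big(\sqrt{b_j/2}\;U\T X,\ \ U_j\T X/\sqrt8\big)\in\R^{d+n_j}.
\]

\item Conditionally on $\mathcal F_j$, apply Lemma~\ref{lem:weak} to the isotropic log-concave vector $A_j^{-1/2}(X-a_j)$ and the matrix $M_jA_j^{1/2}$. If the event $\mathcal G$ fails, stop.
\end{enumerate}
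Let $\chi_j$ be the indicator that rounds $0,\ldots,j-1$ were completed without stopping. We claim that when $\chi_j=1$,
\begin{equation}
\label{eq:inv}
\norm{\Pi_jA_j\Pi_j}\leq4,\qquad\norm{M_jA_j^{1/2}}\leq1,\qquad\norm{A_j}\leq4+8/\delta^2.
\end{equation}
The second bound justifies the use of Lemma~\ref{lem:weak}.

For $j=0$ the claim is clear, since $A_0=\Id$ and $n_0=0$. By construction, $\norm{\Pi_{j+1}A_j\Pi_{j+1}}\leq2$, and on $\mathcal G$ we have $A_{j+1}\preceq2A_j$. This gives the first bound at the next round. For $j\geq1$, \eqref{eq:lik} shows that the posterior density is a log-concave function times $e^{-x\T Q_jx/2}$, where
\[
Q_j=b_jUU\T+\frac{\delta^2}8\sum_{i<j}U_iU_i\T\succeq\frac{\delta^2}8(\Id-\Pi_j).
\]
By (F1), $\norm{U\T A_jU}\leq1/b_j$ and $\norm{(\Id-\Pi_j)A_j(\Id-\Pi_j)}\leq8/\delta^2$. Hence
\[
\norm{M_jA_j^{1/2}}^2\leq\frac{b_j}2\norm{U\T A_jU}+\frac18\norm{U_j\T A_jU_j}\leq1.
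\]
The third bound follows by writing $A_j=A_j^{1/2}\Pi_jA_j^{1/2}+A_j^{1/2}(\Id-\Pi_j)A_j^{1/2}$.

\medskip\noindent\emph{Step 2: few extra directions are measured.}
For symmetric $B$, let $\psi(B)=\norm{(B-\Id)_+}\HS^2$, where $(\cdot)_+$ is the positive part. This is the squared distance from $B$ to the set of symmetric matrices $\preceq\Id$. That set contains $B-(B-\Id)_+$, so
\begin{equation}
\label{eq:psi}
\psi(B+H)\leq\norm{(B-\Id)_++H}\HS^2=\psi(B)+2\ip{(B-\Id)_+}H\HS+\norm H\HS^2.
\end{equation}
Put $\Psi_j=\chi_j\,\psi(\Pi_jA_j\Pi_j)$, understood as $0$ after stopping. Then $\Psi_0=0$.

Suppose $\chi_j=1$, and let $B=\Pi_{j+1}A_j\Pi_{j+1}$. This is $\Pi_jA_j\Pi_j$ with its $n_j$ eigenvalues greater than $2$ replaced by $0$. Hence
\[
0\leq\psi(B)\leq\Psi_j-n_j.
\]
If the measurement of round $j$ takes place, let $\tilde B=\Pi_{j+1}A_j^{1/2}\tilde AA_j^{1/2}\Pi_{j+1}$, with $\tilde A$ from Lemma~\ref{lem:weak}. On $\mathcal G$ this equals $\Pi_{j+1}A_{j+1}\Pi_{j+1}$, so $\Psi_{j+1}\leq\psi(\tilde B)$ whether or not $\mathcal G$ holds. Since $\norm{\Pi_{j+1}A_j^{1/2}}^2\leq2$, Lemma~\ref{lem:weak}(i) gives
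\[
\E[\tilde B-B\mid\mathcal F_j]\preceq0,\qquad\E[\norm{\tilde B-B}\HS^2\mid\mathcal F_j]\leq400\,\delta^2(d+n_j).
\]
By \eqref{eq:psi} and $400\delta^2\leq1/2$,
\[
\E[\Psi_{j+1}\mid\mathcal F_j]\leq\Psi_j-\chi_jn_j/2+400\,\delta^2d.
\]
This also holds when the measurement does not take place, because then $\Psi_{j+1}=0$ and $\Psi_j\geq\chi_jn_j$. Summing over $j$ gives
\begin{equation}
\label{eq:count}
\sum_{j<J}\E[\chi_jn_j]\leq800\,\delta^2dJ\lesssim dL.
\end{equation}
By Lemma~\ref{lem:weak}(i) and Markov's inequality, it follows that
\begin{equation}
\label{eq:fail}
\Pr(\chi_J=0)\lesssim Jk^{-8}+\frac{dL}{k-d}\lesssim d^{-2}.
\end{equation}

\medskip\noindent\emph{Step 3: displacement of the posterior mean.}
Suppose the measurement of round $j$ takes place. Apply Lemma~\ref{lem:weak}(ii) with the seminorm $N\circ A_j^{1/2}$. By \eqref{eq:W} and \eqref{eq:inv},
\[
\E[N(a_{j+1}-a_j)\mid\mathcal F_j]\lesssim\delta\norm{A_j}^{1/2}W_{d+n_j}\lesssim(1+n_j/d)\,W_d.
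\]
Since $a_0=0$, the triangle inequality and \eqref{eq:count} give
\begin{equation}
\label{eq:aJ}
\E[\chi_JN(a_J)]\lesssim(J+L)W_d\lesssim L^2W_d.
\end{equation}

\medskip\noindent\emph{Step 4: back to the exact observation.}
The first $d$ coordinates of the measurement in round $j$ yield $Y_j=g_j+\delta\sqrt{b_j/2}\,Z$. Draw all the independent standard Gaussians $g_j$ in advance, so that $Y_j$ is defined even after stopping. Then
\[
Y=\frac1{b_J}\sum_{j<J}\delta\sqrt{b_j/2}\;Y_j=Z+b_J^{-1/2}g,
\]
where $g$ is standard Gaussian and independent of $X$. On the event $\{\chi_J=1\}$, the vector $Y$ is determined by $\mathcal F_J$.

Since $b_J^{-1/2}\leq d^{-8}$, Lemma~\ref{lem:noise} provides a function $\hat\mu$. Let $x(y)$ be norming for $\hat\mu(y)$. Using that lemma twice, together with \eqref{eq:W},
\begin{align*}
\E N(\mu(Z))&\leq\E\ip{\hat\mu(Y)}{x(Y)}+O(W_1)\\
&\leq\E\ip{\mu(Z)}{x(Y)}+O(W_1)=\E\ip X{x(Y)}+O(W_1).
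\end{align*}
We split the last expectation according to $\chi_J$. Conditioning on $\mathcal F_J$ and using \eqref{eq:aJ},
\[
\E[\chi_J\ip X{x(Y)}]=\E[\chi_J\ip{a_J}{x(Y)}]\leq\E[\chi_JN(a_J)]\lesssim L^2W_d.
\]
Conditioning on $(Z,g)$ and using Lemma~\ref{lem:rough},
\[
\E\ip X{x(Y)}^2\leq4W_1^2\,\E\norm{\E[XX\T\mid Z]}\lesssim d^2W_1^2.
\]
By Cauchy--Schwarz and \eqref{eq:fail}, $\E[(1-\chi_J)\ip X{x(Y)}]\lesssim W_1$. As $W_1\leq W_d$, this ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The vector $X=K^{1/2}r$ has covariance at most $\Id$. Any agent selects a point $x(MX)\in\mathcal D$, for some $M$ of rank at most $d$. Its gain is $\E\ip{\E[X\mid MX]}{x(MX)}$. Conclude by \eqref{eq:center}, Theorem~\ref{thm:ineq} and \eqref{eq:GW}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
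Let $X=K^{1/2}r$ and $\Sigma=\Cov X$, so that $\lambda\Id\preceq\Sigma\preceq\Id$. Let $U$ be the isometry defined by $\phi$. Set $\Gamma=G^\star_K(d)=W_d/2$, $\delta=1/\sigma$, $Z=U\T X$, $g=C_\phi^{1/2}\xi$ and $Y=g+\delta Z$. The whitened version of the reward $\phi(z+\sigma\xi)$ is $\sigma UY$. So the agent selects $x(Y)\in\mathcal D$ with $\ip{UY}{x(Y)}=h(UY)$, and its gain is $\E\ip{\E[X\mid Y]}{x(Y)}$.

Take $C_0\geq100$. Apply Lemma~\ref{lem:weak}(ii) with $k=m=d$ to the vector $\Sigma^{-1/2}X$, the matrix $U\T\Sigma^{1/2}$ and the seminorm $N\circ\Sigma^{1/2}$. This gives
\[
\E[X\mid Y]=\delta\Sigma UY+e,\qquad\E e=0,\qquad\E N(e)\lesssim\delta^2\sqrt L\,\Gamma.
\]
Let $T=(\Id-\Sigma)U$, so that $\Sigma U=U-T$ and $\norm T\leq1-\lambda$. By \eqref{eq:center},
\[
G^\sigma_\beta(\phi)\geq\delta\,\E h(UY)-\delta\,\E h(TY)-O(\delta^2\sqrt L\,\Gamma).
\]
By Jensen's inequality, $\E h(UY)\geq\E h(Ug)\geq\alpha\Gamma$. By subadditivity of $h$ and \eqref{eq:center},
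\[
\E h(TY)\leq\E h(Tg)+\delta\,\E N(TZ)\leq(1-\lambda)\Gamma+\delta\,\E N(TZ).
\]
With $\delta_0=1/(2\sqrt L)$, Jensen's inequality and Lemma~\ref{lem:pisier} give
\[
\delta_0\,\E N(TZ)\leq\E N(T(g+\delta_0Z))\lesssim\Gamma.
\]
Altogether, $G^\sigma_\beta(\phi)\geq\delta\Gamma\,(\eta-O(\delta\sqrt L))$. Since $\delta\sqrt L\leq\eta/C_0$, this is at least $\delta\Gamma\eta/2$ when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The gain of a fixed agent is linear in the task distribution. So the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} both pass to mixtures, and
\[
G^\sigma_\beta(\phi)\geq\frac{\eta^2}{2C_0\sqrt L}\,G^\star_K(d)\gtrsim\frac{\eta^2}{L^{5/2}}\,G^\star_\beta(d).\qedhere
\]
\end{proof}

\subsection{The Examples}
\label{sec:examples}

In each example the agent starts at a fixed state and takes one action, which leads to an absorbing state. The reward at the start contributes $0$ on average. Up to a common positive factor in all gains, we may assume that the rewards have identity covariance and that the gain is the expected reward at the absorbing state. A \emph{bandit} is the case in which each absorbing state, or arm, has one action leading to it deterministically.

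\begin{proof}[Proof of Proposition~\ref{prop:log}]
Take a bandit whose arms form $m$ blocks of size $d$. Under the prior $\beta_b$, the rewards are independent. They have law $\mathrm{Exp}(1)-1$ in block $b$, and are uniform on $[-\sqrt3,\sqrt3]$ elsewhere. Observing the $d$ rewards of block $b$ gives $G^\star_{\beta_b}(d)\geq\sum_{i=2}^d1/i\gtrsim L$.

Now fix any agent. We may assume that it observes $U\T r$ for an $n\times d$ isometry $U$. Let $U_b$ and $r_b$ denote the rows in block $b$. For some $b$ we have $\norm{U_b}\HS^2\leq d/m$, and we use the prior $\beta_b$. Write $U\T r=Z+U_b\T r_b$. The vector $Z$ is independent of $r_b$, centered and log-concave. For $m\geq2d$, its covariance lies between $\Id/2$ and $\Id$.

Its density therefore satisfies the standard bound $p(y)\leq C_de^{-c_d|y|}$, with constants depending only on $d$ \cite[Section~5]{LV07}. As $p$ is unimodal on every line,
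\[
\int|p(y-u)-p(y)|\dd y\leq2|u|\int_{u^\perp}\sup_tp(y+tu)\dd y\leq C_d'|u|.
\]
If the agent were given $Z$ in place of $U\T r$, the arms of block $b$ would contribute $0$ to its gain, by independence. So their true contribution is at most $C_d'\,\E[|r_b|\,|U_b\T r_b|]\leq C_d'\,d/\sqrt m$. The other arms contribute at most $\sqrt3$. For $m$ large enough, depending only on $d$, the gain is at most $2$.
\end{proof}

In a bandit with exactly $d\geq2$ arms, $G_K^\star(d)$ is the expected maximum of $d$ standard Gaussians, which has order $\sqrt L$. The optimal gain is at most $\sqrt3$ for uniform rewards and has order $L$ for exponential rewards. This proves the sharpness claims of the Discussion.

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
The absorbing states are $u_1,v_1,\ldots,u_d,v_d$ and $o$. The actions lead to the distributions $p_0+\eps x$, where $p_0$ is uniform on these states and $\eps>0$ is small. With $b=L^{-3/4}$, the vector $x$ ranges over
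\[
\frac1d\sum_j\pm(\1_{u_j}-\1_{v_j})\quad\text{(spreads)},\qquad
b\,(3\cdot\1_{u_j}+\1_{v_j}-4\cdot\1_o)\quad\text{(bets)}.
\]
In units of $\eps$, the gain is $\E\ip xr$. Take $\phi_j=\1_{u_j}-\1_{v_j}$, so that the agent observes $y_j=r(u_j)-r(v_j)$. Write $\bar y=\frac1d\sum_j|y_j|$.

For Gaussian rewards, the best spread gives $\E\bar y=2/\sqrt\pi$. Even with full knowledge of $r$, the bets add at most $O(b\sqrt L)=o(1)$. So $G_K(\phi)$ and $G_K^\star(d)$ both tend to $2/\sqrt\pi$.

Now let the rewards be independent with law $1-\mathrm{Exp}(1)$. The $y_j$ are independent Laplace variables. The projected reward $\sum_jy_j\phi_j/2$ values the best spread at $\bar y$ and bet $j$ at $by_j$. With probability $1-o(1)$ we have $\bar y\leq2$ and $\max_jy_j\geq L/2$, so for large $d$ the noiseless agent bets on the largest $y_j$. After averaging over $r(o)$, the true value of bet $j$ is
\[
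b\,(4r(u_j)-y_j)\leq b\,(4-y_j).
\]
A bet is chosen only if $y_j\geq0$. Spreads contribute $o(1)$, since they are chosen with probability $o(1)$ and $\E\bar y^2\leq2$. The gain is thus at most $4b-(1-o(1))\,bL/2+o(1)$, which tends to $-\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Take a bandit with $n-1$ arms. After normalization, $r=\pm\sqrt n\,\1_{s^\star}$. One feature with distinct positive values identifies $r$. The agent goes to $s^\star$ if it is an arm with positive reward, and to an arm with zero reward otherwise. So $G^\star_\beta(1)\geq\frac{n-1}{2n}\sqrt n$. On the other hand, $0<G_K^\star(1)\leq\E|g|\leq1$, with $g$ one-dimensional.
\end{proof}

\end{document}
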